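\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\smax}{s_{\max}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\Call}{C_{\mathrm{all}}}

\title{The Approximability of Maximum Occupancy-Stable Matchings\\ in Hospital Residents with Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hospital Residents problem with sizes (HRS), an agent takes up as many positions of a hospital as its size. Occupancy-stable matchings always exist in this setting, but finding one of maximum total size is NP-hard. Balasundaram, Krishnashree, Limaye and Nasre gave a $(2+\rmax)$-approximation, where $\rmax<1$ depends on the sizes, and asked about hardness of approximation. Their guarantee comes arbitrarily close to $3$ even when there are only two distinct sizes.

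We show that, unless P${}={}$NP, the best ratio achievable in polynomial time on instances with $k$ distinct sizes is $3-\Theta(1/k)$. We give an algorithm with ratio $3-\frac{1}{1200k}$ whose output is never smaller than that of the earlier algorithm. For every fixed $k\ge 12$ we prove that ratio $3-\frac{22}{k}$ is NP-hard to achieve, even when all sizes are at most $k$. In particular, $3$ is the best constant for the general problem. We also obtain ratio $2$ when there are two distinct sizes, and ratio $2+\varepsilon$ when there is a master list on hospitals. In both cases every constant below $2$ is NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Hospital Residents (HR) problem asks for an assignment of agents to capacitated hospitals when both sides have preferences. Gale and Shapley~\cite{GS} proved that a stable assignment always exists. In applications such as placing families or groups of siblings, an agent needs several positions at one hospital. This leads to HR with sizes (HRS), where stable assignments may not exist and their existence is NP-hard to decide~\cite{MM}.

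McDermid and Manlove~\cite{MM} suggested a weaker requirement, under which a hospital takes part in a deviation only if its occupancy does not fall. Matchings without such a deviation are called \emph{occupancy-stable}. They always exist~\cite{BKLN,RM}, but can differ in the number of positions they fill, and maximising this number is NP-hard~\cite{BKLN,RM}. Balasundaram et al.~\cite{BKLN} showed that handling the agents in decreasing order of size gives an approximation ratio below $3$. Their ratio tends to $3$ when two large sizes are close to each other. They left the hardness of approximation open.

We determine how well the problem can be approximated. No constant below $3$ is achievable unless P${}={}$NP. However, close sizes are not enough to force a ratio near $3$: there must also be many different sizes. With $k$ distinct sizes, the distance between $3$ and the best achievable ratio is of order $1/k$.

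\subsection{Notation and problem definition}

An HRS instance is a bipartite graph $G=(\A\cup\Hs,E)$ on agents $\A$ and hospitals $\Hs$. Every vertex $v$ has a strict preference order $\succ_v$ on its neighbours. Each agent $a$ has a positive integer size $s(a)$, and each hospital $h$ has a positive integer capacity $q(h)$. These numbers are given in binary. For sets we write $s(S)=\sum_{a\in S}s(a)$ and $q(C)=\sum_{h\in C}q(h)$. We assume $s(a)\le q(h)$ for every edge $(a,h)$, as other edges play no role.

A \emph{matching} $M$ assigns each agent $a$ to at most one neighbour $M(a)$, so that the set $M(h)$ assigned to $h$ has \emph{occupancy} $O_M(h)=s(M(h))\le q(h)$. Its \emph{size} is $s(M)=\sum_h O_M(h)$. We write $M(a)=\bot$ if $a$ is unmatched, and every agent ranks $\bot$ last. Agent $a$ \emph{envies} $h$ in $M$ if $h\succ_a M(a)$.

\begin{definition}[Occupancy-stable matching]
Let $S$ be a set of neighbours of $h$ with $s(S)\le q(h)$. A neighbour $a\notin S$ \emph{can enter} $S$ at $h$ if there is a possibly empty set $X\subseteq S$, called a \emph{witness}, such that $a\succ_h b$ for all $b\in X$ and
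\[
s(X)\le s(a),\qquad s(S)-s(X)+s(a)\le q(h).
\]
A pair $(a,h)$ \emph{blocks} $M$ if $a$ envies $h$ and can enter $M(h)$. A matching is \emph{occupancy-stable} if no pair blocks it.
\end{definition}

A $\rho$-approximation outputs an occupancy-stable matching $M$ with $s(M^*)\le\rho\, s(M)$ for every occupancy-stable matching $M^*$. There is a \emph{master list on agents} if all hospitals derive their preferences from one ordering of the agents. A \emph{master list on hospitals} is defined symmetrically.

Let $\smax=s_1>\dots>s_k$ be the distinct sizes. For $k\ge2$, the ratio proved in~\cite{BKLN} is $2+\rmax$, where $\rmax=\max_{2\le j\le k}(s_j-1)/s_{j-1}$.

\subsection{Our results}

\noindent\textbf{General instances.} Our first result is a guarantee that depends only on the number of distinct sizes. This number need not be fixed.

\begin{theorem}\label{thm:alg}
Given an HRS instance with $k$ distinct sizes, one can compute in polynomial time an occupancy-stable matching $M'$ such that
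\[
s(N)\le\Bigl(3-\frac{1}{1200k}\Bigr)s(M')
\]
for every matching $N$, occupancy-stable or not. Moreover, $M'$ is at least as large as the output of the algorithm of~\cite{BKLN}. Hence for $k\ge2$ the approximation ratio is at most $\min\{2+\rmax,\ 3-\frac1{1200k}\}$.
\end{theorem}

The new term is the smaller one when $\rmax>1-\frac1{1200k}$. In particular, it keeps the ratio away from $3$ for every bounded number of sizes. The next theorem shows that the order $1/k$ cannot be improved.

\begin{theorem}\label{thm:hard}
For every fixed integer $k\ge12$, it is NP-hard to approximate a maximum-size occupancy-stable matching within $3-\frac{22}{k}$. This holds even if all sizes lie in $\{1,\dots,k\}$, all capacities are at most $2k$, and there is a master list on agents.
\end{theorem}

Thus ratio $3-\varepsilon$ is NP-hard for every fixed $\varepsilon>0$, which answers the question of~\cite{BKLN}.

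\smallskip
\noindent\textbf{Two sizes and master lists.} For two sizes, ratio $2$ was known when the smaller size is $1$~\cite{BKLN}. We remove this condition, and we also treat master lists on hospitals.

\begin{theorem}\label{thm:two}
There is a polynomial-time $2$-approximation for HRS instances with two distinct sizes. For every fixed $\varepsilon>0$, there is a polynomial-time $(2+\varepsilon)$-approximation for instances with a master list on hospitals and arbitrary sizes.
\end{theorem}

\begin{theorem}\label{thm:twohard}
For every fixed integer $\sigma\ge2$ and every fixed $\varepsilon>0$, it is NP-hard to approximate a maximum-size occupancy-stable matching within $\frac{2\sigma}{\sigma+1}-\varepsilon$. This holds even if all sizes lie in $\{1,\sigma\}$, all capacities equal $\sigma$, and there are master lists on both sides.
\end{theorem}

Letting $\sigma$ grow shows that the constant $2$ is optimal in both parts of Theorem~\ref{thm:two}. Taking $\sigma=3$ gives hardness $\frac32-\varepsilon$ under the restrictions for which~\cite{BKLN} proves NP-hardness, namely sizes at most $3$ and master lists on both sides.

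\subsection{Related work}

Occupancy-stability appears as \emph{size-stability} in the work of Delacr\'etaz~\cite{Del} on sizes $1$ and $2$. It is called \emph{pair-size stability} by Rodr\'iguez and Manlove~\cite{RM}, who study the more general problem of course allocation with credits. They prove existence, NP-hardness of maximisation under master lists, and coNP-completeness of testing a given matching. Hu and Plaxton~\cite{HP} show that finding a matching with the stronger property of coalition stability is NP-hard. Other approaches to agents with sizes allow capacities to be exceeded~\cite{DGI} or make stability approximate~\cite{KI}. To our knowledge, $2+\rmax$ was the best ratio for our problem and no hardness factor had been stated. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Instances & Ratio in~\cite{BKLN} & Ratio here & NP-hard ratio\\
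\midrule
$k$ distinct sizes & $2+\rmax$ & $\min\{2+\rmax,\,3-\frac1{1200k}\}$ & $3-\frac{22}{k}$ \ ($k\ge12$)\\
Two distinct sizes & $2+\rmax$ & $2$ & $2-\varepsilon$\\
Master list on hospitals & $2+\rmax$ & $2+\varepsilon$ & $2-\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Approximability of maximum-size occupancy-stable matching.}\label{tab}
\end{table}

We use several earlier ideas. Our starting point is the size-by-size algorithm of~\cite{BKLN}. Our variable gadget is the hospital from their Vertex Cover reduction, which can stably hold either one large agent or some preferred unit agents. Restoring stability as agents arrive goes back to Roth and Vande Vate~\cite{RV}. Running the Gale--Shapley algorithm on an instance with extra copies of its objects is a familiar way to enlarge stable matchings with ties; see for example~\cite{Yok}.

\section{Our algorithm}\label{sec:alg}

For neighbours $a,b$ of $h$, say that $b$ is \emph{ahead of} $a$, written $b\rhd_h a$, if $s(b)>s(a)$, or if $s(b)=s(a)$ and $b\succ_h a$. A feasible set $S$ at $h$ \emph{shuts out} a neighbour $a\notin S$ if
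\[
s(a)+s(\{b\in S: b\rhd_h a\})>q(h).
\]

\begin{proposition}\label{prop:shut}
If $S$ shuts out $a$ at $h$, then $a$ cannot enter $S$, some agent of $S$ is ahead of $a$, and $s(S)>q(h)/2$.
\end{proposition}
\begin{proof}
A witness contains no agent ahead of $a$, because such an agent is larger than $a$ or preferred to $a$. This proves the first assertion. The second follows from $s(a)\le q(h)$. It gives $s(S)\ge s(a)$, and so $2s(S)\ge s(S)+s(a)>q(h)$.
\end{proof}

Suppose that the hospitals hold only agents of size greater than $\sigma$. \emph{Round $\sigma$} gives each hospital with $f$ free positions the quota $\lfloor f/\sigma\rfloor$. It then runs the agent-proposing Gale--Shapley algorithm on the agents of size $\sigma$ and adds the result to the matching. A hospital that rejects an agent fills its quota with agents it prefers. Hence:

\begin{proposition}\label{prop:round}
If an agent $a$ of size $\sigma$ prefers $h$ to its assignment in round $\sigma$, then the set held by $h$ at the end of that round shuts out $a$.
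\end{proposition}

The algorithm of~\cite{BKLN} performs rounds $s_1,\dots,s_k$ in this order. We call its output the \emph{greedy matching}.

\subsection{Adding agents to a matching}

\begin{definition}[Balanced matching]
A matching $M$ is \emph{balanced for} $B\subseteq\A$ if it matches only agents of $B$ and the following holds. Whenever $a\in B$ envies $h$, the agent $a$ cannot enter $M(h)$, and $O_M(h)>q(h)/2$.
\end{definition}

A matching that is balanced for $\A$ is occupancy-stable. By Propositions~\ref{prop:shut} and~\ref{prop:round}, the greedy matching is balanced for $\A$. We show that a matching balanced for a subset can be completed without lowering any occupancy.

\begin{lemma}\label{lem:swap}
Suppose that $b$ can enter $S$ at $h$ with witness $X$, and let $S'=(S\setminus X)\cup\{b\}$. If $a\notin S\cup\{b\}$ cannot enter $S$, then $a$ cannot enter $S'$.
\end{lemma}
\begin{proof}
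Suppose that $a$ can enter $S'$ with witness $X'$. If $b\notin X'$, then $X'$ is also a witness for $S$, since $s(S)\le s(S')$. If $b\in X'$, put $X''=(X'\setminus\{b\})\cup X$. The hospital prefers $a$ to $b$, and hence to every agent of $X''$. Also $s(X'')\le s(X')\le s(a)$ and $S\setminus X''=S'\setminus X'$. So $X''$ is a witness for $S$. Both cases contradict the hypothesis.
\end{proof}

An \emph{entry test} decides whether a given agent can enter a given set, and finds a witness if so.

\begin{lemma}\label{lem:extend}
There is a procedure \textsc{Extend} that turns a matching balanced for $B$ into one balanced for $\A$, without decreasing the occupancy of any hospital. It takes polynomial time and polynomially many entry tests. Only agents of size at most $\max_{a\in\A\setminus B}s(a)$ are moved or tested.
\end{lemma}
\begin{proof}
We keep a set $R(h)$ of agents rejected by $h$. Initially it consists of the agents of $B$ that envy $h$. We maintain three invariants:
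\begin{enumerate}
\item every matched agent is at its best hospital among those that have not rejected it;
\item no agent of $R(h)$ can enter the set held by $h$;
\item if $R(h)\ne\emptyset$, then $h$ is more than half full.
\end{enumerate}
While some unmatched agent $a$ has a neighbour that has not rejected it, $a$ proposes to the best such neighbour $h$. Let $S$ be the set held by $h$.

Suppose first that $s(S)\le q(h)/2$, so that $R(h)=\emptyset$. The hospital scans $S\cup\{a\}$ in the order $\rhd_h$, keeps each agent that still fits, and rejects the others. Every rejected agent is shut out. By Proposition~\ref{prop:shut}, the invariants hold and the occupancy does not fall. All agents ahead of $a$ are kept.

Suppose now that $s(S)>q(h)/2$. The hospital starts with the pool $\{a\}$ and repeatedly removes its most preferred agent $b$ from the pool. If $b$ cannot enter the current set, then $b$ is rejected. Otherwise $b$ replaces a witness, whose agents join the pool. Successive agents $b$ are strictly less preferred, so the pool is empty after at most $|\A|$ steps. The occupancy never falls, and Lemma~\ref{lem:swap} preserves the second invariant.

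After the proposal, an agent that is no longer at $h$ has been rejected by $h$. Thus each edge carries at most one proposal. At termination, every agent that envies $h$ lies in $R(h)$, so the matching is balanced for $\A$. Finally, a proposal displaces only agents no larger than the proposer, and an agent of $B$ proposes only after being displaced. This gives the bound on sizes.
\end{proof}

We measure progress beyond ratio $3$ by the \emph{surplus} $\psi_M(h)=\max\{0,\,2O_M(h)-q(h)\}$.

\begin{lemma}\label{lem:surplus}
Let $M$ be balanced for $\A$, let $U$ be its set of unmatched agents, and let $N$ be any matching. Put $d_h=2O_M(h)-s(N(h)\cap U)$. Then $d_h\ge\psi_M(h)$ for every $h$, and $\sum_h d_h\le 3s(M)-s(N)$.
\end{lemma}
\begin{proof}
If $N(h)\cap U=\emptyset$, then $d_h=2O_M(h)\ge\psi_M(h)$. Otherwise $h$ is envied, so $d_h\ge2O_M(h)-q(h)=\psi_M(h)$. The second assertion follows from $s(N)\le s(M)+\sum_h s(N(h)\cap U)$.
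\end{proof}

\subsection{Instances with $k$ distinct sizes}

Throughout this subsection, $M$ is the greedy matching and $U$ is its set of unmatched agents. A hospital is \emph{light} if $O_M(h)<\frac59q(h)$. Since envious agents are shut out,
\begin{equation}\label{eq:light}
s(a)>\tfrac49q(h)\quad\text{whenever $a$ envies a light hospital $h$ in $M$.}
\end{equation}

The greedy matching is poor when many hospitals hold one agent of just over half their capacity, although two unmatched agents could fill them. We give some of these hospitals a temporary \emph{twin} that tries to collect a pair. A twin may draw an agent from another hospital, and the resulting vacancy may attract an agent that the twin needs. To control this, we first set aside unmatched agents that have priority for such vacancies.

\smallskip
\noindent\textbf{Reserves.} Compute a one-to-one matching between $U$ and the light hospitals that maximises the total size of its agents. Subject to this, minimise the sum of the ranks that the hospitals give to their partners. This is a weighted bipartite matching problem. Let $w_g$ be the partner of $g$, if any, and let $W$ be the set of all these partners. For a set $Y$ of agents, $Y_{>\tau}$ denotes its agents of size greater than $\tau$; we use $Y_{\ge\tau}$ and $Y_{\le\tau}$ similarly.

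\begin{proposition}\label{prop:W}
\begin{enumerate}
\item[(i)] If $a\in U\setminus W$ is adjacent to a light hospital $g$, then $w_g$ exists and $w_g\rhd_g a$.
\item[(ii)] If $Y\subseteq U$ can be matched one-to-one into the light hospitals, then $s(W_{>\tau})\ge s(Y_{>\tau})$ for every $\tau$.
\item[(iii)] $s(W)\le\sum_{g\text{ light}}O_M(g)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If (i) failed, giving $a$ to $g$ would improve the matching. For (ii), it suffices to show $|W_{\ge\sigma}|\ge|Y_{\ge\sigma}|$ for all $\sigma$. If this fails, the matching of $W_{\ge\sigma}$ has an augmenting path from an agent of $Y_{\ge\sigma}\setminus W$ to some hospital $g$. Augment along it, and drop $w_g$ if it exists. We gain an agent of size at least $\sigma$ and lose at most one smaller agent, a contradiction. Part (iii) holds because $M(g)$ shuts out $w_g$, and so contains an agent at least as large.
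\end{proof}

\noindent\textbf{Targets.} A \emph{candidate} is a triple $(h,x,y)$ in which $h$ is light, $x\in U\setminus W$ and $y\in U$ are distinct neighbours of $h$, and $s(x)\le s(y)\le q(h)-s(x)$. We choose pairwise disjoint candidates until no more can be added. At each step, among the candidates disjoint from all earlier choices, we fix $h$ and $x$ with $s(x)$ minimum. We then take the eligible $y$ that comes first in $\rhd_h$.

Let $\Call$ be the set of chosen hospitals, and let $(h,x_h,y_h)$ be the triple of $h\in\Call$. By~\eqref{eq:light},
\begin{equation}\label{eq:target}
\tfrac49q(h)<s(x_h)\le s(y_h)\le q(h)-s(x_h)<\tfrac54s(x_h).
\end{equation}

\begin{proposition}\label{prop:T}
Let $g,h\in\Call$. Suppose that $x_h$ is adjacent to $g$ and $s(y_g)\le s(x_h)\le q(g)-s(x_g)$. Then the set $\{x_h\}$ does not shut out $y_g$ at $g$.
\end{proposition}
\begin{proof}
If $h$ was chosen after $g$, then $(g,x_g,x_h)$ was eligible when $g$ was chosen, so $y_g\rhd_g x_h$. Otherwise $s(x_h)\le s(x_g)$, so $s(x_h)+s(y_g)\le q(g)$.
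\end{proof}

\noindent\textbf{Windows.} An entry test is in general a subset-sum problem. To keep our tests easy, we work on one range of sizes at a time. For $\gamma\in\{1,2\}$, the intervals $(\gamma4^{j-1},\gamma4^j]$ with $j\in\mathbb Z$ are the \emph{$\gamma$-windows}. Each interval $(\frac49q(h),\frac89q(h)]$ lies in a $\gamma$-window for at least one $\gamma$. Fix $\gamma$ so that the set $C\subseteq\Call$ of hospitals for which this happens satisfies
\begin{equation}\label{eq:half}
q(C)\ge\tfrac12q(\Call).
\end{equation}
From now on a \emph{window} is a $\gamma$-window. The window \emph{of} $h\in C$ is the one containing $(\frac49q(h),\frac89q(h)]$. It contains $s(x_h)$ and $s(y_h)$.

\smallskip
\noindent\textbf{Twins.} The twin $h^-$ of $h\in C$ has the same capacity and preferences as $h$. Its neighbours are those neighbours of $h$ whose size lies in the window of $h$ and is at most $q(h)-s(x_h)$. They rank $h^-$ immediately before $h$.

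The twin is \emph{closed} if it is empty after round $s(y_h)$, or if it holds fewer than two agents after round $s(x_h)$. A closed twin keeps what it holds and has quota zero in all later rounds. Proposition~\ref{prop:round} applies to a twin in every round that starts before it is closed. A twin that is never closed is \emph{successful}. It holds two agents of size at least $s(x_h)$, so its occupancy exceeds $\frac89q(h)$.

Algorithm~\ref{alg} puts these steps together. Discarded agents become unmatched, and then propose again in \textsc{Extend}.

\begin{algorithm}[ht]
\caption{Approximation algorithm for $k$ distinct sizes}\label{alg}
\begin{algorithmic}[1]
\State compute the greedy matching $M$, the reserves, the targets, $\gamma$ and $C$
\State $\hM\gets\emptyset$
\For{each window $J$ containing a size, from largest to smallest}
  \State create an empty twin for each $h\in C$ whose window is $J$
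  \For{each size $\sigma\in J$, from largest to smallest}
    \State add to $\hM$ the result of round $\sigma$ on the hospitals and twins, and close twins as required
  \EndFor
  \For{each twin $h^-$}\label{line:merge}
    \If{$h^-$ is successful and $O_{\hM}(h)\le\frac89q(h)$}
      \State discard the agents at $h$ and move the agents at $h^-$ to $h$
    \Else
      \State discard the agents at $h^-$
    \EndIf
    \State delete $h^-$
  \EndFor
  \State apply \textsc{Extend} to $\hM$ in the instance restricted to $J$ and the earlier windows\label{line:ext}
\EndFor
\State \Return the larger of $M$ and $\hM$
\end{algorithmic}
\end{algorithm}

For example, let $a$ have size $101$ and list $h_1\succ h_2$. Let $b_1,b_2$ have size $100$ and list only $h_1$, and let $q(h_1)=200$ and $q(h_2)=101$. The greedy matching has size $101$. In Algorithm~\ref{alg}, the twin of $h_1$ collects $b_1$ and $b_2$. Then $a$ is discarded, and \textsc{Extend} sends it to $h_2$. The result has size $301$.

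A \emph{place} is a hospital or a twin. Let $\pi(a)$ be the place that $a$ receives in round $s(a)$, or $\bot$ if there is none. The final hospital of $a$ may be different.

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg} runs in polynomial time, and the final matching $\hM$ is balanced for $\A$. No round, no iteration of line~\ref{line:merge} and no call of \textsc{Extend} decreases the occupancy of a hospital.
\end{lemma}
\begin{proof}
We show by induction that after each window, $\hM$ is balanced for the agents processed so far. Consider a window $J$, just before line~\ref{line:ext}. Let $B$ consist of the processed agents that were not discarded in this window. We claim that $\hM$ is balanced for $B$. Let $a\in B$ envy $h$. If $s(a)\in J$, then $a$ prefers $h$ to $\pi(a)$. It also prefers $h^-$ to $\pi(a)$ if it is adjacent to such a twin.

Suppose that $h$ kept its own agents. If $s(a)\in J$, then $a$ is shut out by Proposition~\ref{prop:round}. If $a$ belongs to an earlier window, it already envied $h$ before this window. Since then $h$ has only gained agents, so the induction hypothesis and Lemma~\ref{lem:swap}, with empty witnesses, apply.

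Suppose that $h$ took the agents of its twin. Its occupancy rose from at most $\frac89q(h)$ to more than $\frac89q(h)$. Agents of earlier windows have size greater than $\frac89q(h)$, so $h$ was empty when the window began. By induction, none of these agents envies $h$. Hence $s(a)\in J$. If $a$ is adjacent to $h^-$, it is shut out. Otherwise $s(a)>q(h)-s(x_h)$. The former set at $h$ shut out $a$, so $s(a)\le\frac89q(h)<2s(x_h)$. The new set contains two agents of size at least $s(x_h)$. The agent $a$ fits beside neither of them and is too small to replace both. So it cannot enter.

This proves the claim, and Lemma~\ref{lem:extend} completes the induction. We have also seen that occupancies do not decrease.

All discarded agents have size in $J$, so \textsc{Extend} tests only agents with size in $J$. Every matched agent has size greater than a quarter of the upper end of $J$. A witness therefore has at most three agents and can be found by enumeration. All other steps are clearly polynomial.
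\end{proof}

\noindent\textbf{Approximation guarantee.} From now on $\hM$ denotes the final matching. Fix any matching $N$ and put
\[
D=3\max\{s(M),s(\hM)\}-s(N).
\]
Lemma~\ref{lem:surplus} gives
\begin{equation}\label{eq:D}
\sum_h\psi_M(h)\le D,\qquad \sum_h\psi_{\hM}(h)\le D.
\end{equation}
We must show that $D$ is at least of order $s(M)/k$. Lemma~\ref{lem:many} says that if $D$ is small, then the targets have large total capacity. Lemma~\ref{lem:few} says that this capacity is $O(D)$.

\begin{lemma}\label{lem:many}
$s(M)\le k\,\bigl(3q(\Call)+6D\bigr)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:light}, a light hospital $h$ has $|N(h)\cap U|\le2$. Call it \emph{double} if equality holds, and then write $N(h)\cap U=\{a_h,b_h\}$ with $s(a_h)\le s(b_h)$. Put
\[
\alpha=\sum_{h\text{ double}}s(a_h),\qquad \lambda=\sum_{h\text{ light}}O_M(h).
\]
Every neighbour of $h$ in $U$ has size at most $O_M(h)$. So the numbers $d_h$ of Lemma~\ref{lem:surplus} satisfy $d_h\ge O_M(h)-s(a_h)\ge0$ for double hospitals, and $d_h\ge O_M(h)$ for the other light hospitals. If $h$ is not light, then $d_h\ge\psi_M(h)\ge O_M(h)/5$. Summing gives $(\lambda-\alpha)+(s(M)-\lambda)/5\le D$, where both terms are non-negative. Hence
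\begin{equation}\label{eq:alpha}
\lambda-\alpha\le D,\qquad s(M)\le\alpha+5D.
\end{equation}

Choose a size $\tau$ such that the agents $a_h$ of size $\tau$ have total size at least $\alpha/k$. Let $Y=\{b_h:h\text{ double}\}$. Let $Z$ contain every $a_h$ with $s(a_h)\le\tau$, and every $b_h$ with $s(a_h)=s(b_h)=\tau$. A double hospital contributes at least $s(a_h)$ to $s(Z)+s(Y_{>\tau})$, and at least $2s(a_h)$ if $s(a_h)=\tau$. Thus
\[
s(Z)+s(Y_{>\tau})\ge\alpha+\alpha/k.
\]
On the other hand, Proposition~\ref{prop:W}(ii) and (iii) give
\[
s(Z\cap W)+s(Y_{>\tau})\le s(W_{\le\tau})+s(W_{>\tau})\le\lambda.
\]
Subtracting and using~\eqref{eq:alpha}, we get $s(Z\setminus W)\ge\alpha/k-D$.

Suppose that a double hospital $h$ has an agent in $Z\setminus W$. Then $h$, together with $a_h$ and $b_h$ in a suitable order, is a candidate. By maximality, it meets a chosen triple $(g,x_g,y_g)$. Charge the contribution of $h$ to $s(Z\setminus W)$, which is at most $2s(a_h)$, to that triple. The triples $(h,a_h,b_h)$ are pairwise disjoint. So a chosen triple is charged at most $q(g)$ through $g$, at most $2s(x_g)$ through $x_g$, and at most $2s(y_g)$ through $y_g$. The total is at most $3q(g)$. Hence $\alpha/k-D\le3q(\Call)$, and~\eqref{eq:alpha} proves the lemma.
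\end{proof}

\begin{lemma}\label{lem:few}
$q(C)\le193D$.
\end{lemma}

We prove this lemma through four claims. Call a hospital $g$ \emph{ordinary} if both $O_M(g)$ and $O_{\hM}(g)$ are less than $\frac59q(g)$. The remaining hospitals and the successful twins are \emph{special} places. Let $\Gamma$ be the total size of the agents $a$ for which $\pi(a)$ is special.

\begin{claim}\label{cl:gamma}
$\Gamma\le10D$.
\end{claim}
\begin{proof}
Occupancies never decrease, so the agents with $\pi(a)=h$ have total size at most $O_{\hM}(h)$. If $h$ has a successful twin, then $O_{\hM}(h)>\frac89q(h)$ and so $\psi_{\hM}(h)>\frac79q(h)$. In this case $h$ and $h^-$ together contribute at most $2q(h)\le5\psi_{\hM}(h)$.

Let $h$ be any other special hospital. If $O_{\hM}(h)\ge\frac59q(h)$, then $O_{\hM}(h)\le5\psi_{\hM}(h)$. Otherwise $O_{\hM}(h)<\frac59q(h)\le O_M(h)\le5\psi_M(h)$. Now sum and apply~\eqref{eq:D}.
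\end{proof}

\begin{claim}\label{cl:ordinary}
Let $g$ be ordinary, and suppose that $\pi(a)=g$ and $s(a)>\frac49q(g)$. Then every agent $c\rhd_g a$ satisfies $\pi(c)\succ_c g$. In particular, there is at most one such agent $a$ for each $g$.
\end{claim}
\begin{proof}
Otherwise $\pi(c)=g$, or $c$ is shut out of $g$ in its round. In either case, at the end of round $s(c)$ the hospital holds an agent ahead of $a$. The agent $a$ is added in the same round or a later one. As occupancies never decrease, $O_{\hM}(g)\ge2s(a)>\frac89q(g)$. This contradicts that $g$ is ordinary.
\end{proof}

Let $C_0$ and $C_1$ be the sets of hospitals in $C$ whose twins are closed with zero agents and with one agent, respectively. Put
\[
K=\{a\in U:\pi(a)\ne\bot\},\qquad p=\sum_{h\in C_1}s(x_h).
\]
If $h\in C_0$, the empty twin does not shut out $y_h$ in round $s(y_h)$. If $h\in C_1$, the twin is still open in round $s(x_h)$. Its only agent has size between $s(y_h)$ and $q(h)-s(x_h)$, and so does not shut out $x_h$. Proposition~\ref{prop:round} therefore gives
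\begin{equation}\label{eq:fail}
y_h\in K\ \text{ for } h\in C_0,\qquad x_h\in K\ \text{ for } h\in C_1.
\end{equation}
The next two claims bound $s(K)$ from both sides.

\begin{claim}\label{cl:upper}
$s(K)\le\Gamma+\frac54p$.
\end{claim}
\begin{proof}
Let $I=\{a:\pi(a)\succ_a M(a)\}$, where the preference lists include the twins. Then $K=I\cap U$. The agents of $I$ with a special place have total size at most $\Gamma$. Those at closed twins have total size at most $\frac54p$, by~\eqref{eq:target}.

Every other $a\in I$ has an ordinary place $g$, which it envies in $M$. So $s(a)>\frac49q(g)$, and $M(g)$ contains an agent $c\rhd_g a$. Claim~\ref{cl:ordinary} gives $\pi(c)\succ_c g=M(c)$, that is, $c\in I\setminus K$. By the same claim, the map $a\mapsto c$ is injective. Since $s(a)\le s(c)$, we obtain $s(I)\le\Gamma+\frac54p+s(I\setminus K)$.
\end{proof}

\begin{claim}\label{cl:lower}
$s(K)\ge\frac32p-\frac12\Gamma$.
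\end{claim}
\begin{proof}
By~\eqref{eq:fail}, the set $P=\{x_h:h\in C_1\}$ lies in $K$, and it has total size $p$. To each $x\in P$ whose place is not special, we associate an agent of $K\setminus P$ that is at least as large.

If $\pi(x)$ is an ordinary hospital $g$, we use $w_g$. Since $x\in U\setminus W$, Proposition~\ref{prop:W}(i) gives $w_g\rhd_g x$. Then~\eqref{eq:light} and Claim~\ref{cl:ordinary} give $w_g\in K$.

If $\pi(x)$ is a closed twin $g^-$, we use $y_g$. Here $s(y_g)\le s(x)\le q(g)-s(x_g)$, and the twin holds exactly $\{x\}$ at the end of round $s(y_g)$. By Propositions~\ref{prop:T} and~\ref{prop:round}, $y_g\in K$.

None of these agents lies in $P$, because $P\cap W=\emptyset$ and the chosen triples are disjoint. Each of the places considered receives at most one agent of $P$. So an agent is used at most twice, once as a reserve $w_g$ and once as a target $y_g$. Hence $s(K\setminus P)\ge(p-\Gamma)/2$.
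\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Claims~\ref{cl:upper} and~\ref{cl:lower} give $p\le6\Gamma$. Therefore $s(K)\le\frac{17}2\Gamma\le85D$. By~\eqref{eq:fail} and~\eqref{eq:target}, each $h\in C_0\cup C_1$ has its own agent in $K$ of size greater than $\frac49q(h)$. Every other $h\in C$ has a successful twin, so $q(h)\le\frac97\psi_{\hM}(h)$. Thus
\[
q(C)\le\tfrac94\cdot85D+\tfrac97D\le193D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $M'$ be the output of Algorithm~\ref{alg}. It is occupancy-stable by Lemma~\ref{lem:correct}, and $s(M')\ge s(M)$. Lemmas~\ref{lem:many} and~\ref{lem:few}, with~\eqref{eq:half}, give $s(M)\le k(6\cdot193+6)D=1164kD$. Lemma~\ref{lem:surplus} gives $s(N)\le3s(M)$. Hence
\[
s(M')=\frac{s(N)+D}{3}\le s(M)+\frac D3\le1200kD.
\]
It follows that $s(N)=3s(M')-D\le(3-\frac1{1200k})s(M')$.
\end{proof}

\subsection{Two sizes, and master lists on hospitals}

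Let $M_\sigma$ be the result of performing round $\sigma$ alone, starting from the empty matching. The following lemma is the classical optimality argument of~\cite{GS}. It was used in~\cite{BKLN} for the largest size.

\begin{lemma}\label{lem:single}
Every agent of size $\sigma$ that is matched in an occupancy-stable matching $M^*$ is also matched in $M_\sigma$.
\end{lemma}
\begin{proof}
Otherwise, consider the first time that an agent $a$ is rejected by $h=M^*(a)$. At that time $h$ holds $\lfloor q(h)/\sigma\rfloor$ agents of size $\sigma$ that it prefers to $a$. They do not all fit together with $a$, so one of them, $b$, is not in $M^*(h)$. Either $b$ is unmatched in $M^*$, or it has not yet been rejected by $M^*(b)$. So $b$ envies $h$ in $M^*$. It can enter $M^*(h)$ with witness $\{a\}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose that there are two sizes. By Lemma~\ref{lem:single}, $s(M^*)\le s(M_{s_1})+s(M_{s_2})$ for every occupancy-stable $M^*$. Each $M_\sigma$ is balanced for the agents of size $\sigma$. Apply \textsc{Extend} to the larger of the two. The result is occupancy-stable and has size at least $s(M^*)/2$. An entry test takes polynomial time, since we only have to try the number of agents of each size in the witness.

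Now suppose that there is a master list on hospitals, and fix an integer $r\ge1+1/\varepsilon$. The hospitals choose in the order of this list, each from its still unassigned neighbours. Call such a neighbour of $h$ \emph{large} if its size exceeds $q(h)/r$, and \emph{small} otherwise. First $h$ takes a feasible set of large agents of maximum total size, breaking ties lexicographically by $\succ_h$. Such a set has fewer than $r$ agents and can be found by enumeration. Then $h$ scans the small agents in the order $\rhd_h$ and adds each one that fits. Let $M$ be the result.

An agent that envies $h$ was available when $h$ chose. If it is small, it is shut out. If it is large, it cannot enter the chosen set of large agents, as this would give a larger set or a lexicographically better set of equal size. By Lemma~\ref{lem:swap}, it cannot enter $M(h)$ either. So $M$ is occupancy-stable.

Let $U$ be the set of agents unmatched in $M$, and let $N$ be any matching. If $N(h)\cap U$ has only large agents, then its size is at most $O_M(h)$. Otherwise $h$ refused a small agent, and $O_M(h)>(1-1/r)q(h)$. In both cases $s(N(h)\cap U)\le(1+\varepsilon)O_M(h)$. Summing gives $s(N)\le(2+\varepsilon)s(M)$.
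\end{proof}

\section{NP-hardness of approximation}\label{sec:hard}

Both reductions begin with a gadget that can release a particular agent only if a formula is satisfiable. We attach a long chain of identical blocks to this gadget. A block that receives its input agent can be filled well and pass an agent to the next block. A block that does not receive it is filled poorly and passes nothing on.

\subsection{The formula gadget}

Satisfiability of CNF formulas is NP-complete even if every variable occurs at most three times~\cite{Tov}. We may assume that no clause contains a variable twice. After eliminating variables that occur with one sign only, and negating variables where necessary, every variable occurs once negatively and once or twice positively. Let $\varphi$ be such a formula, and fix an integer $\sigma\ge2$.

\smallskip
\noindent\textbf{Hospitals.} There is a hospital $g_v$ for each variable $v$, and a hospital $g_c$ for each clause $c$. All have capacity $\sigma$.

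\noindent\textbf{Agents.} Each occurrence of $v$ in $c$ is an agent with list $g_v\succ g_c$. It has size $1$ if it is positive, and size $\sigma$ if it is negative. One more agent $t$ has size $\sigma$. It lists all clause hospitals in a fixed order, followed by one hospital outside the gadget, called the \emph{exit}.

\smallskip
The hospitals of the gadget follow one ordering: positive occurrences, then negative occurrences, then $t$. They have no other neighbours. Let $q_0$ be their total capacity.

\begin{lemma}\label{lem:formula}
If an occupancy-stable matching assigns $t$ to the exit, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, then the occurrence agents can be assigned so that, with $t$ at the exit, no hospital of the gadget is in a blocking pair.
\end{lemma}
\begin{proof}
Suppose that $t$ is at the exit. Set $v$ to true exactly when its negative occurrence is at $g_v$. Each $g_c$ is non-empty, since otherwise $(t,g_c)$ blocks. If $g_c$ holds the negative occurrence of $v$, then $v$ is false. If it holds a positive occurrence of $v$, then this unit agent envies $g_v$, so $g_v$ is full. A single other positive occurrence cannot fill $g_v$, so $v$ is true. In both cases $c$ is satisfied.

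Conversely, take a satisfying assignment, and put every false occurrence at its variable hospital. A true positive occurrence is shut out of $g_v$ by the negative one. A true negative occurrence does not fit at $g_v$, and ranks below the agents there. Each $g_c$ scans its true occurrences in the order $\rhd_{g_c}$ and keeps those that fit. The others remain unmatched and are shut out. Finally, $t$ cannot enter at any $g_c$, because $g_c$ is non-empty and ranks $t$ last.
\end{proof}

\subsection{Hardness for $k$ distinct sizes}

Let $L=\lfloor(k-5)/3\rfloor$, so that $3L+5\le k\le3L+7$. A \emph{ladder} is the block shown in Fig.~\ref{fig:ladder}. Its \emph{input} $u_0$ and its \emph{output} $u_{L+1}$ have size $3$. The input ranks $h_0$ last. The output ranks $p_{L+1}$ first, and serves as the input of the next ladder if there is one.

\begin{figure}[ht]
\[
\begin{array}{rl@{\qquad}l}
(3i)\ \ x_i:& h_{i-1}\succ h_i & 1\le i\le L\\
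(3i+1)\ \ y_i:& h_i & 1\le i\le L\\
(3i+2)\ \ z_i:& h_i\succ h_{i-1}\succ p_i & 1\le i\le L+1\\
(1)\ \ u_i:& p_i\succ h_i & 1\le i\le L\\[6pt]
{[5]}\ \ h_0:& u_0\succ z_1\succ x_1 &\\
{[6i+2]}\ \ h_i:& u_i\succ z_{i+1}\succ x_{i+1}\succ z_i\succ y_i\succ x_i & 1\le i\le L\\
{[3i+2]}\ \ p_i:& u_i\succ z_i & 1\le i\le L+1
\end{array}
\]
\caption{A ladder. Sizes are in round brackets and capacities are in square brackets. The entries $h_{L+1}$ and $x_{L+1}$ do not exist and are omitted from the lists.}\label{fig:ladder}
\end{figure}

The pair $\{x_i,y_i\}$ leaves one position of $h_i$ free. This position allows $z_i$ to replace $y_i$, unless the unit agent $u_i$ takes it. Put
\[
\nu=\frac{3L^2+15L+16}{2},\qquad \mu=\frac{9L^2+23L+16}{2}.
\]

\begin{lemma}\label{lem:no}
If an occupancy-stable matching does not assign $u_0$ to $h_0$, then it assigns $u_{L+1}$ to $p_{L+1}$, and the hospitals of the ladder have total occupancy at most $\nu$.
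\end{lemma}
\begin{proof}
We show by induction that, for $0\le i\le L$, the hospital $h_i$ holds at most one agent and does not hold $u_i$. This is true for $h_0$, since $s(x_1)+s(z_1)>5$. Suppose that it is true for $h_{i-1}$, where $1\le i\le L+1$.

The agent $z_i$ fits into $h_{i-1}$ on its own. It is larger than, and preferred to, every other possible occupant. So $z_i$ cannot envy $h_{i-1}$, and in particular it is not at $p_i$. Hence $u_i$ is at $p_i$, because otherwise its first choice would be empty.

Now let $i\le L$, and suppose that $h_i$ holds at least two agents. Its neighbours other than $u_i$ have sizes among $3i$, $3i+1$, $3i+2$, $3i+3$ and $3i+5$. So it holds $\{x_i,y_i\}$ or $\{x_i,z_i\}$. Then $x_i$ envies $h_{i-1}$. It could enter there if $h_{i-1}$ were empty or held one of $z_{i-1},y_{i-1},x_{i-1}$. Hence $z_i$ is at $h_{i-1}$, and $h_i$ holds $\{x_i,y_i\}$. But then $z_i$ envies $h_i$ and can enter with witness $\{y_i\}$. This contradiction completes the induction.

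We have shown that $u_i$ is alone at $p_i$, and that $h_{i-1}$ has occupancy at most $3i+2$, for $1\le i\le L+1$. The total is at most $(L+3)+\sum_{i=1}^{L+1}(3i+2)=\nu$.
\end{proof}

\begin{lemma}\label{lem:yes}
Assign $u_0$ to $h_0$, the set $\{u_i,x_i,y_i\}$ to $h_i$ for $1\le i\le L$, and $z_i$ to $p_i$ for $1\le i\le L+1$. Then the hospitals of the ladder have total occupancy $\mu$, and none of them is in a blocking pair.
\end{lemma}
\begin{proof}
The occupancy is $3+\sum_{i=1}^L(6i+2)+\sum_{i=1}^{L+1}(3i+2)=\mu$. At $p_i$, the agent $z_i$ shuts out $u_i$. At $h_0$, neither $x_1$ nor $z_1$ fits beside the top choice $u_0$.

For $i\ge1$, the hospital $h_i$ is full and ranks $u_i$ first. So a witness must be a subset of $\{x_i,y_i\}$ whose size equals that of the entering agent. These subsets have sizes $0$, $3i$, $3i+1$ and $6i+1$. The other neighbours of $h_i$ have sizes $3i+2$, $3i+3$ or $3i+5$. No size is common to the two lists, so no witness exists.
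\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take the formula gadget with $\sigma=3$ and a chain of $\ell$ ladders. The agent $t$ is the input of the first ladder, and the hospital $h_0$ of that ladder is the exit. All sizes are at most $3L+5\le k$, and all capacities are at most $2k$. A master list on agents starts with the agents of the formula gadget in their given order. It continues with the remaining agents $u_i$, and then with all other agents by non-increasing size.

If $\varphi$ is satisfiable, Lemmas~\ref{lem:formula} and~\ref{lem:yes} give an occupancy-stable matching of size at least $\ell\mu$. If it is not, then $t$ is not at the exit in any occupancy-stable matching. Applying Lemma~\ref{lem:no} to one ladder after another bounds the size by $\ell\nu+q_0$.

We have $3\nu-\mu=11L+16$ and
\[
(11L+16)(3L+7)=33L^2+125L+112<33L^2+165L+176=22\nu.
\]
Therefore $\mu/\nu>3-\frac{22}{3L+7}\ge3-\frac{22}k$. Choose $\ell$ to be a constant multiple of $q_0$, large enough that $\ell\mu>(3-\frac{22}k)(\ell\nu+q_0)$. The instance has polynomial size. A $(3-\frac{22}k)$-approximation returns a matching larger than $\ell\nu+q_0$ exactly when $\varphi$ is satisfiable.
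\end{proof}

The same construction gives a bound that needs no complexity assumption. Delete the formula gadget, including $t$. The remaining instance has a matching of size $\ell\mu-3$, while all its occupancy-stable matchings have size at most $\ell\nu$. Together with Theorem~\ref{thm:alg}, this shows that for $k$ sizes the worst ratio between a largest matching and a largest occupancy-stable matching is also $3-\Theta(1/k)$.

\subsection{Hardness for two sizes and master lists}

\begin{proof}[Proof of Theorem~\ref{thm:twohard}]
Take the formula gadget with the given $\sigma$. Put $z_0=t$, and let $p_1$ be the exit. For $1\le j\le\ell$, add the following block, omitting the entry $p_{\ell+1}$:
\[
\begin{array}{rl@{\qquad\quad}rl}
(1)\ \ u_j:& p_j\succ h_j & {[\sigma]}\ \ p_j:& z_{j-1}\succ u_j\\
(\sigma)\ \ z_j:& h_j\succ p_{j+1} & {[\sigma]}\ \ h_j:& u_j\succ z_j\succ y_j^1\succ\dots\succ y_j^{\sigma-1}\\
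(1)\ \ y_j^i:& h_j\quad(1\le i<\sigma) &&
\end{array}
\]
The master list on hospitals consists of the variable hospitals, the clause hospitals, and then $p_1,h_1,p_2,h_2,\dots$. The master list on agents consists of the agents of the formula gadget, followed by $u_j,z_j,y_j^1,\dots,y_j^{\sigma-1}$ for $j=1,\dots,\ell$ in turn.

Suppose that $\varphi$ is satisfiable. Use Lemma~\ref{lem:formula}, assign $z_{j-1}$ to $p_j$, and assign $u_j$ and all $y_j^i$ to $h_j$. Then $u_j$ is shut out of $p_j$. The agent $z_j$ cannot enter at $h_j$, because it would have to displace $u_j$. So the matching is occupancy-stable, and its size is at least $2\sigma\ell$.

Suppose that $\varphi$ is unsatisfiable, and consider an occupancy-stable matching. Then $z_0$ is not at $p_1$. If $z_{j-1}$ is not at $p_j$, then $u_j$ must be there. In that case $z_j$ is at $h_j$, since otherwise it could replace all the agents at $h_j$. By induction, every block has occupancy $\sigma+1$, and the size is at most $(\sigma+1)\ell+q_0$. Taking $\ell$ to be a sufficiently large constant multiple of $q_0$ proves the theorem.
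\end{proof}

\medskip
\noindent\textbf{Discussion.} Unless P${}={}$NP, the approximation threshold for maximum-size occupancy-stable matching is $3-\Theta(1/k)$ with $k$ distinct sizes. It is $2$ with two sizes, and also with a master list on hospitals. The constants $22$ and $1/1200$ in our general bounds are far apart, and we do not know the exact threshold for any fixed $k\ge3$. Another open case is that of sizes $1$ and $2$, where the threshold lies between $4/3$ and $2$.

\end{document}
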